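\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Proof that SGD Learns the Conjugate Kernel Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely (2017) proved that stochastic gradient descent (SGD), applied to all the layers of a wide network, competes with every function of bounded norm in the network's conjugate kernel space. We give a short, self-contained proof. The original argument constructs last-layer weights that imitate the target function. We bypass this construction by bounding the regret against the target directly, in terms of the average error of the network's kernel on two independent examples. One induction on moments then bounds that error.

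The argument handles the ReLU, bounded smooth activations and all other Lipschitz activations together. With a zero initial prediction layer, it shows that $\lceil 4M^2/\epsilon^2\rceil$ steps suffice for norm $M$ and accuracy $\epsilon$, whatever the architecture. We also recover the guarantee for a random initial prediction layer.
\end{abstract}

\section{Introduction}

A network architecture determines a kernel, its \emph{conjugate kernel}~\citep{dfs}. \citet{daniely} showed that SGD on a wide enough network learns the bounded-norm functions in the space of this kernel. His result allows any input distribution, and any architecture described by a directed acyclic graph. It consists of three theorems. Two concern a prediction layer initialized at zero, one for bounded smooth activations and one for the ReLU. The third concerns a random prediction layer and separable data.

All three proofs revolve around a prediction matrix $W^*$ that imitates the target on top of the initial features. To obtain it, the target is first replaced by a short kernel expansion with small coefficients, by running an auxiliary algorithm in the kernel space (projected SGD or the perceptron). The expansion is transferred to the network using two concentration theorems imported from~\citep{dfs}. One then bounds the norm of $W^*$, accounts for the examples on which the transfer fails, and checks that $W^*$ stays good during training.

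Our proof has no $W^*$. To see why none is needed, take scalar outputs and batches of size one. Let $g_t$ be the derivative of the loss at step $t$, let $\phi_t$ be the feature map at that step, and let $\eta'$ be the step size of the last layer. If that layer starts at zero, the predictors $h_t$ satisfy
\[
\sum_t g_th_t(\x_t)=-\eta'\sum_{s<t}g_sg_t\ip{\phi_s(\x_s),\phi_t(\x_t)}.
\]
For a target $f$ of norm $M$ in the space of the kernel $\kappa$, Cauchy--Schwarz gives
\[
-\sum_t g_tf(\x_t)\le \frac{M^2}{2\eta'}+\frac{\eta'T}{2}+\eta'\sum_{s<t}g_sg_t\,\kappa(\x_s,\x_t).
\]
The sum of the left sides bounds the regret, and the double sums cancel up to the error in the kernel. It remains to show that the features move little and that the initial kernel is accurate on average. Each takes one induction over the architecture. In particular, we prove the kernel concentration that we use. Apart from elementary inequalities, we rely only on three textbook facts, stated in Section~\ref{sec:prelim}.

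\subsection{Related work}

\paragraph{Guarantees on SGD.} The closest work is~\citep{daniely}. We retain two of its ideas: controlling the movement of the features through spectral norms, and treating a random prediction layer by a smooth descent argument. \citet{ys} give a simple proof of a related theorem for one hidden layer and polynomial targets. Their optimization step has the same powers of the norm and the accuracy as Theorem~\ref{thm:zero}, and they too construct a comparison vector. Analyses based on the tangent kernel, such as \citep{cg19,jt,zhou}, give guarantees for other function classes, often with sharper rates, on two-layer or fully connected networks. We do not know of a later proof that covers the architectures and parameters of~\citep{daniely}.

\paragraph{Duality in online learning.} When the two kernels coincide, the calculation above is the standard dual analysis of online gradient descent (see~\citep{sss}). Our contribution is to run its two halves in different spaces. Regret bounds for random features, such as that of~\citet{lu}, instead transfer a kernel expansion of the target and pay for the $\ell^1$ norm of its coefficients. In the separable case we track the average probability assigned to wrong labels, as in \citep{cg20,ncs,jt}. The description of a margin by a quadratic form in the kernel is classical, and appears in this context in~\citep{jt}.

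\paragraph{Connection to kernels.} Skeletons, the use of Hermite expansions for conjugate activations, and the layer-by-layer propagation of kernel errors come from~\citet{dfs}. Moment bounds for such errors are used in quantitative central limit theorems for networks~\citep{bt,fhmnp}. Our version is short because the perturbation bound in Lemma~\ref{lem:neuron} holds for errors of every size, so the induction has no exceptional events.

\subsection{Discussion and future directions}

The width we require is still of order $M^6/\epsilon^4$, and exponential in the depth. Lemma~\ref{lem:zero} separates the two sources of this cost. The initial kernel error calls for width $M^4/\epsilon^4$, and the movement of the features calls for $M^6/\epsilon^4$. Both estimates ignore cancellation between the gradients of different steps, which is a natural place to look for an improvement.

\section{Preliminaries}\label{sec:prelim}

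The setting is that of~\citep{daniely}.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_{L^p}=(\E|Y|^p)^{1/p}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. In hypotheses, these constants are taken sufficiently small or large.

\paragraph{Supervised learning.} The input space is $\cx=(\mathbb S^{d-1})^n$, with elements $\x=(\x^1,\ldots,\x^n)$. Given a distribution $\cd$ on $\cx\times\cy$ and a loss $\ell:\R^k\times\cy\to[0,\infty)$, put $\cl_\cd(h)=\E_{(\x,y)\sim\cd}\,\ell(h(\x),y)$. We assume $\cl_\cd(0)<\infty$, since otherwise all the losses below are infinite. For $\cy=[k]$ with $k\ge2$, the logistic loss is $\ell(\hat y,y)=-\log\pi_y$, where $\pi_j=e^{\hat y_j}/\sum_ie^{\hat y_i}$. The classification error is $\cl^{0-1}_\cd$, with ties counted as mistakes.

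\paragraph{Computation skeletons.} An \emph{activation} is a function $\sigma:\R\to\R$ that has one-sided derivatives and satisfies $\E\sigma(X)^2=1$ for a standard Gaussian $X$. It is \emph{$C$-bounded} if it is twice differentiable and $|\sigma|,|\sigma'|,|\sigma''|\le C$. A \emph{skeleton} $\cs$ is a directed acyclic graph with $n$ input nodes and one output node. Each of its $|\cs|$ non-input nodes $v$ carries an activation $\sigma_v$. Let $\In(v)$ be the set of in-neighbors of $v$ and let $\deg(v)=|\In(v)|$. The depth of a node is the length of a longest path to it from an input, and $D$ is the depth of the output. Put
\[
q_i=\max\{\deg(v)+1: v\text{ has depth }i\},\qquad \comp(\cs)=q_1\cdots q_D.
\]

\paragraph{Neural network learning.} The network $\mathcal N(\cs,r,k)$ has $d$ input neurons for each input node, and $r$ hidden neurons with activation $\sigma_v$ for each other node $v$. Every edge of $\cs$ becomes a complete bipartite graph, and every hidden neuron has a bias. A $k\times r$ \emph{prediction matrix} $P$ maps the neurons of the output node to the output $h_\w(\x)$. We write $\w=(\theta,P)$, where $\theta$ lists the hidden weights and biases, and $\cl_\cd(\w)=\cl_\cd(h_\w)$.

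Fix $\beta\in[0,1]$. The initial weights $\w_1$ are independent centered Gaussians. A weight entering a neuron of $v$ has variance $(1-\beta)/\deg(v)$ if it leaves an input neuron, and $(1-\beta)/(r\deg(v))$ otherwise. Biases have variance $\beta$. The matrix $P$ is either \emph{zero}, or \emph{random} with entries of variance $(1-\beta)/r$. At step $t=1,\ldots,T$, SGD draws a fresh batch $(\x_{ti},y_{ti})_{i=1}^m\sim\cd^m$ and sets
\[
\w_{t+1}=\w_t-\frac{\eta}{m}\sum_{i=1}^m\nabla_\w\,\ell(h_{\w_t}(\x_{ti}),y_{ti}).
\]
Gradients are computed by back-propagation. At a kink it may use any subgradient of the loss, and any value between the one-sided derivatives of an activation.

\paragraph{Kernel classes.} Let $\hat\sigma(\rho)=\E\,\sigma(X)\sigma(Y)$, where $X,Y$ are standard jointly Gaussian variables with correlation $\rho$. For the $i$th input node put $\kappa_v(\x,\x')=\ip{\x^i,\x'^i}$, and for the other nodes put
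\[
\kappa_v(\x,\x')=\hat\sigma_v\Big(\beta+\frac{1-\beta}{\deg(v)}\sum_{u\in\In(v)}\kappa_u(\x,\x')\Big).
\]
Then $\kappa_v(\x,\x)=1$ for all $v$. The conjugate kernel $\kappa$ is the kernel of the output node, and $\ch$ is its reproducing kernel Hilbert space. We denote the inner product and norm of $\ch^k$ by $\ip{\cdot,\cdot}_\cs$ and $\|\cdot\|_\cs$. For $f\in\ch^k$ and $g\in\R^k$, the reproducing property reads $\ip{f,g\,\kappa(\x,\cdot)}_\cs=\ip{f(\x),g}$. In particular $\|f(\x)\|\le\|f\|_\cs$. A distribution on $\cx\times[k]$ is \emph{$M$-separable} if some $f$ with $\|f\|_\cs\le M$ has $f_y(\x)\ge1+\max_{j\ne y}f_j(\x)$ almost surely. This forces $M\ge1/\sqrt2$.

\paragraph{Standard facts.}

\begin{fact}[Hermite expansion; {\citep[Section 11.2]{od}}]\label{f:hermite}
For every activation, $\hat\sigma(\rho)=\sum_{j\ge0}b_j\rho^j$ on $[-1,1]$, where $b_j\ge0$ and $\sum_jb_j=1$.
\end{fact}

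\begin{fact}[Bernstein's inequality; {\citep[Section 5.2.4]{ver}}]\label{f:bern}
Let $\bar Y$ be the average of $r$ independent copies of $Y$, where $\|Y\|_{L^j}\le Kj$ for all $j\ge1$. Then $\Pr(|\bar Y-\E Y|\ge Kt)\le2e^{-cr\min(t^2,t)}$ for all $t\ge0$, with a universal $c>0$. By integration, $\|\bar Y-\E Y\|_{L^p}\lesssim K\sqrt{p/r}$ for $1\le p\le r$.
\end{fact}

\begin{fact}[{\citep[Corollary 5.35]{ver}}]\label{f:matrix}
An $a\times b$ matrix of independent standard Gaussians has norm at most $\sqrt a+\sqrt b+t$ with probability at least $1-2e^{-t^2/2}$.
\end{fact}

\section{Main results}

Throughout, every activation of $\cs$ is $C$-Lipschitz and has $|\sigma(0)|\le C$. This includes $C$-bounded activations, and the normalized ReLU with $C=\sqrt2$. Since $|\sigma(x)|\le C(1+|x|)$, normalization forces $C\ge1/2$. For $C$-bounded activations it forces $C\ge1$. Put
\[
\Lambda=(4C)^D\sqrt{\comp(\cs)}.
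\]

\begin{theorem}\label{thm:zero}
Let $\ell$ be convex and $1$-Lipschitz in its first argument, let $M,\epsilon>0$, and let $0<\delta<1$. Run SGD on $\mathcal N(\cs,r,k)$ with
\begin{itemize}
\item $\eta=\eta'/r$, where $0<\eta'\le\epsilon/2$;
\item $T\ge 2M^2/(\eta'\epsilon)$;
\item $r\gtrsim \dfrac{\Lambda^4M^4}{\epsilon^4}\Big(M^2+\log\dfrac{2|\cs|}{\delta}\Big)+d$;
\item a zero prediction matrix and any batch size.
\end{itemize}
With probability at least $1-\delta$ over the initialization, some $t\in[T]$ satisfies
\[
\E\,\cl_\cd(\w_t)\le\min_{f\in\ch^k,\ \|f\|_\cs\le M}\cl_\cd(f)+\epsilon,
\]
where the expectation is over the batches.
\end{theorem}

\begin{theorem}\label{thm:random}
Let the activations be $C$-bounded, let $\ell$ be the logistic loss, let $\cd$ be $M$-separable, and let $0<\epsilon\le1$. Run SGD on $\mathcal N(\cs,r,k)$ with
\begin{itemize}
\item $\eta=\eta'/r$, where $0<\eta'\lesssim\epsilon^2/(M^2\Lambda^4)$;
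\item $T\gtrsim M^2\log(k)/(\eta'\epsilon^2)$;
\item $r\gtrsim\Lambda^4M^2(T\eta')^2+\log|\cs|+k+d$;
\item a random prediction matrix and any batch size.
\end{itemize}
With probability at least $1/2$ over the initialization and the batches, some $t\in[T]$ satisfies $\cl^{0-1}_\cd(\w_t)\le\epsilon$.
\end{theorem}

\subsection{Implications}

These statements contain the three main theorems of~\citep{daniely}. We read those with $\epsilon,\delta\le1/2$, which keeps their logarithms away from zero. We read the first two with $M\ge1$, since as printed they fail when $M\to0$.\footnote{Take one ReLU node, $n=d=k=1$, $\beta=0$, the single example $(1,1)$, the loss $|\hat y-y|$, and $\epsilon=M/2$. With $T\eta'$ of order $M$ and any fixed $\delta$, condition~\eqref{eq:old} admits a universal constant $r$ once $M$ is small. With probability $2^{-r}$ all neurons start inactive, and then the loss stays at $1$. The best loss in the class is $1-M$, so the conclusion fails for $\delta<2^{-r}$. Theorem~\ref{thm:zero} itself holds for every $M>0$.}

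In the first two theorems, the constant called $\mathcal C'(\cs)$ is our $\Lambda$. The hypotheses are
\begin{equation}\label{eq:old}
\eta'\lesssim\frac{\epsilon}{\Lambda^2},\qquad T\gtrsim\frac{M^2}{\eta'\epsilon},\qquad r\gtrsim\frac{(T\eta')^2M^2\Lambda^4}{\epsilon^2}\log\frac{|\cs|}{\epsilon\delta}+d,
\end{equation}
with a still larger width in the $C$-bounded case. They give $r\gtrsim\Lambda^4M^6\epsilon^{-4}\log(|\cs|/(\epsilon\delta))+d$, so Theorem~\ref{thm:zero} applies. The third theorem has the hypotheses of Theorem~\ref{thm:random}, with the larger constant $\mathcal C(\cs)=2^D\Lambda$ in place of $\Lambda$. Its main width term also carries a factor $C^4\log(C|\cs|/\epsilon)$, which absorbs our term $\log|\cs|$. It asserts success with probability $1/4$.

Theorem~\ref{thm:zero} also permits $\eta'=\epsilon/2$ and $T=\lceil4M^2/\epsilon^2\rceil$. Compared with~\eqref{eq:old}, this saves a factor $\Lambda^2$ in the number of steps.

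\section{Proofs}

\paragraph{Notation.} For the $i$th input node let $\phi^v=\x^i$. For any other node let $\phi^v$ be the vector of outputs of its $r$ neurons, divided by $\sqrt r$. Then
\begin{equation}\label{eq:forward}
\phi^v=\frac1{\sqrt r}\,\sigma_v\big(\sqrt r\,V^v\psi^v\big),\qquad \psi^v=\big((\phi^u)_{u\in\In(v)},1\big).
\end{equation}
Here $V^v$ is the matrix of weights and biases entering $v$, with the biases and the weights from input neurons divided by $\sqrt r$. Thus $V^v$ is linear in $\theta$ and $\|V^v\|\le\|\theta\|$. Gradients and distances always refer to the original weights. At initialization,
\begin{equation}\label{eq:init}
\sqrt r\,V^v=G^v\Sigma^v,
\end{equation}
where the $G^v$ are independent matrices of standard Gaussians. The matrix $\Sigma^v$ is diagonal, with last entry $\sqrt\beta$ and all other diagonal entries $\sqrt{(1-\beta)/\deg(v)}$.

Let $\phi$ be the feature map of the output node, so that $h_\w=\sqrt r\,P\phi$. We write $\phi_t$ for this map at $\w_t=(\theta_t,P_t)$, and set
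\[
\tau=\eta'T,\qquad \gamma=\E_{\x,\x'}\big|\kappa(\x,\x')-\ip{\phi_1(\x),\phi_1(\x')}\big|,
\]
where $\x,\x'$ are independent inputs from $\cd$. We call $\w_1$ \emph{regular} if $P_1$ and all the initial $V^v$ have norm at most $5/2$. Within distance $1/2$ of a regular $\w_1$, all these norms are at most $3$.

\subsection{Overview}

Section~\ref{sec:bound} bounds the features and their derivatives. Section~\ref{sec:opt} fixes a regular initialization and bounds the error of SGD in terms of $\gamma$. Section~\ref{sec:init} shows that with high probability the initialization is regular and $\gamma$ is of order $\Lambda^2/\sqrt r$. The theorems follow by substituting the parameters.

\subsection{Boundedness of the features}\label{sec:bound}

\begin{lemma}\label{lem:bound}
Fix $\x$, and consider the convex set of all $\theta$ with $\max_v\|V^v\|\le3$. On this set $\|\phi(\x)\|\le\Lambda$, the map $\theta\mapsto\phi(\x)$ is $\Lambda$-Lipschitz, and its back-propagation Jacobian has norm at most $\Lambda$. If the activations are $C$-bounded, its second derivative in any unit direction has norm at most $2\sqrt r\Lambda^2$.
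\end{lemma}

\begin{proof}
Move $\theta$ along a line at unit speed and denote derivatives by dots, so that $\|\dot V^v\|\le1$ and $\ddot V^v=0$. Claims about second derivatives refer only to the $C$-bounded case. Let $\lambda_i=\prod_{j=1}^i4C\sqrt{q_j}$, so that $1=\lambda_0\le\cdots\le\lambda_D=\Lambda$. We show by induction that nodes of depth at most $i$ satisfy
\[
\|\phi^v\|\le\lambda_i,\qquad\|\dot\phi^v\|\le\lambda_i,\qquad\|\ddot\phi^v\|\le2\sqrt r\lambda_i^2.
\]
This is clear for inputs. Let $v$ have depth $i\ge1$, and put $\mu=\sqrt{q_i}\,\lambda_{i-1}\ge1$, so that $\lambda_i=4C\mu$. The vector $\psi^v$ has at most $q_i$ blocks. Hence $\|\psi^v\|,\|\dot\psi^v\|\le\mu$ and $\|\ddot\psi^v\|\le2\sqrt r\mu^2$. By the product rule, $a=V^v\psi^v$ satisfies
\[
\|a\|\le3\mu,\qquad\|\dot a\|\le4\mu,\qquad\|\ddot a\|\le2\mu+6\sqrt r\mu^2\le8\sqrt r\mu^2.
\]
Now \eqref{eq:forward} gives $\|\phi^v\|\le C(1+\|a\|)\le\lambda_i$ and $\|\dot\phi^v\|\le C\|\dot a\|\le\lambda_i$. In the $C$-bounded case $C\ge1$, and
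\[
\|\ddot\phi^v\|\le C\big(\sqrt r\|\dot a\|^2+\|\ddot a\|\big)\le24C\sqrt r\mu^2\le2\sqrt r\lambda_i^2.
\]
The bound on $\dot\phi^v$ uses only that the numbers substituted for $\sigma_v'$ lie in $[-C,C]$. It therefore holds both for the back-propagation Jacobian and for right derivatives along a segment. Integrating the latter gives the Lipschitz bound.
\end{proof}

\subsection{Optimization from a regular initialization}\label{sec:opt}

In this section $\w_1$ is fixed.

\subsubsection{Zero prediction layer}

Let $\ell$ be convex and $1$-Lipschitz, and let $P_1=0$. Let $g_{ti}$ be the subgradient of the loss used for the example $(\x_{ti},y_{ti})$, so that $\|g_{ti}\|\le1$. Put $A_t=\sqrt rP_t$. Since $\eta=\eta'/r$, the predictor at step $t$ is
\begin{equation}\label{eq:unroll}
h_t=A_t\phi_t,\qquad A_t=-\frac{\eta'}m\sum_{s<t}\sum_ig_{si}\,\phi_s(\x_{si})^\top.
\end{equation}
The next lemma is the main step. It holds however the features change.

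\begin{lemma}\label{lem:regret}
For every $f\in\ch^k$ and every sequence of batches,
\begin{multline*}
\frac1m\sum_{t,j}\big[\ell(h_t(\x_{tj}),y_{tj})-\ell(f(\x_{tj}),y_{tj})\big]\\
\le\frac{\|f\|_\cs^2}{2\eta'}+\frac{\eta'T}2+\frac{\eta'}{m^2}\sum_{s<t}\sum_{i,j}\big|\kappa(\x_{si},\x_{tj})-\ip{\phi_s(\x_{si}),\phi_t(\x_{tj})}\big|.
\end{multline*}
\end{lemma}

\begin{proof}
Let $U_t=\frac1m\sum_jg_{tj}\,\kappa(\x_{tj},\cdot)\in\ch^k$, and note that $\|U_t\|_\cs\le1$. By convexity and the reproducing property, the left side is at most
\[
\frac1m\sum_{t,j}\ip{g_{tj},h_t(\x_{tj})}-\Big\langle f,\sum_tU_t\Big\rangle_\cs.
\]
By \eqref{eq:unroll},
\[
\frac1m\sum_{t,j}\ip{g_{tj},h_t(\x_{tj})}=-\frac{\eta'}{m^2}\sum_{s<t}\sum_{i,j}\ip{g_{si},g_{tj}}\ip{\phi_s(\x_{si}),\phi_t(\x_{tj})}.
\]
On the other hand,
\begin{align*}
-\Big\langle f,\sum_tU_t\Big\rangle_\cs&\le\frac{\|f\|_\cs^2}{2\eta'}+\frac{\eta'}2\Big\|\sum_tU_t\Big\|_\cs^2\\
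&\le\frac{\|f\|_\cs^2}{2\eta'}+\frac{\eta'T}2+\frac{\eta'}{m^2}\sum_{s<t}\sum_{i,j}\ip{g_{si},g_{tj}}\,\kappa(\x_{si},\x_{tj}).
\end{align*}
Add the last two displays and use $|\ip{g_{si},g_{tj}}|\le1$.
\end{proof}

\begin{lemma}\label{lem:zero}
If $\w_1$ is regular and $r\ge2\tau^2\Lambda^2$, then every $f$ with $\|f\|_\cs\le M$ satisfies
\begin{equation}\label{eq:zero}
\frac1T\sum_{t=1}^T\E\,\cl_\cd(\w_t)-\cl_\cd(f)\le\frac{M^2}{2\tau}+\frac{\eta'}2+\frac{\tau\gamma}2+\frac{\tau^3\Lambda^4}r.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $t\le T$ and that $\theta_1,\ldots,\theta_t$ lie within $1/2$ of $\theta_1$. Lemma~\ref{lem:bound} and \eqref{eq:unroll} give $\|A_s\|\le\tau\Lambda$ for $s\le t$. The gradient of an example with respect to $\theta$ is $J^\top A_s^\top g_{si}$, where $J$ is the Jacobian of the features, so its norm is at most $\tau\Lambda^2$. Therefore
\[
\|\theta_{t+1}-\theta_1\|\le T\cdot\frac{\eta'}r\cdot\tau\Lambda^2=\frac{\tau^2\Lambda^2}r\le\frac12.
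\]
By induction this holds throughout the run. Lemma~\ref{lem:bound} then gives $\|\phi_t(\x)\|\le\Lambda$ and $\|\phi_t(\x)-\phi_1(\x)\|\le\tau^2\Lambda^3/r$. Hence, for all $s,t,\x,\x'$,
\[
\big|\ip{\phi_s(\x),\phi_t(\x')}-\ip{\phi_1(\x),\phi_1(\x')}\big|\le2\tau^2\Lambda^4/r.
\]
For $s<t$ the inputs $\x_{si}$ and $\x_{tj}$ are independent, so each absolute value in Lemma~\ref{lem:regret} has expectation at most $\gamma+2\tau^2\Lambda^4/r$. There are at most $T^2/2$ pairs $s<t$, and the $t$th batch is independent of $\w_t$. Taking expectations in Lemma~\ref{lem:regret} and dividing by $T$ gives \eqref{eq:zero}.
\end{proof}

\subsubsection{Random prediction layer}

Here we compare the two kernels on the population gradient instead of the sum of the stochastic gradients.

\begin{lemma}\label{lem:random}
Let the activations be $C$-bounded, let $\ell$ be the logistic loss, and let $\cd$ be $M$-separable. If $\w_1$ is regular and $\sqrt r\ge24M\tau\Lambda^2$, then
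\[
\frac1T\sum_{t=1}^T\E\big[\cl_\cd^{0-1}(\w_t)^2\big]\lesssim M^2\Big(\frac{\cl_\cd(\w_1)}\tau+\eta'\Lambda^4+\gamma\Big).
\]
\end{lemma}

\begin{proof}
\emph{The gradient is small on average.} The logistic loss has gradient $g=\pi-e_y$, with $\|g\|\le\sqrt2(1-\pi_y)$. Its Hessian $\mathrm{diag}(\pi)-\pi\pi^\top$ has norm at most $1$. Within distance $1/2$ of $\w_1$, Lemma~\ref{lem:bound} and the product rule show that $h=\sqrt rP\phi$ has $\|\dot h\|\le4\sqrt r\Lambda$ and $\|\ddot h\|\le8r\Lambda^2$ in every unit direction. So in this ball the loss of each example has first and second directional derivatives bounded by $6\sqrt r\Lambda$ and $28r\Lambda^2$.

Recall that $M\ge1/\sqrt2$. By induction on $t\le T+1$, the iterates stay in the ball, with
\begin{equation}\label{eq:drift}
\|\w_t-\w_1\|\le\frac{6\tau\Lambda}{\sqrt r}\le\frac1{4M\Lambda}<\frac12,\qquad\text{and hence}\qquad\|\phi_t(\x)-\phi_1(\x)\|\le\frac1{4M}.
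\end{equation}
Let $N_t=\|\nabla\cl_\cd(\w_t)\|/\sqrt r$. Each step has length at most $6\eta'\Lambda/\sqrt r$, so Taylor's theorem gives
\[
\E\,\cl_\cd(\w_{t+1})\le\E\,\cl_\cd(\w_t)-\eta'\,\E N_t^2+504\,\eta'^2\Lambda^4.
\]
Summing over $t$ and using $\cl_\cd\ge0$, we get
\begin{equation}\label{eq:descent}
\frac1T\sum_{t=1}^T\E N_t^2\le\frac{\cl_\cd(\w_1)}\tau+504\,\eta'\Lambda^4.
\end{equation}

\emph{A small gradient implies a small error.} Fix $\w_t$, regard $\pi$ and $g$ as functions of $(\x,y)\sim\cd$, and put $Q=\E(1-\pi_y)$. A mistake forces $\pi_y\le1/2$, so $\cl_\cd^{0-1}(\w_t)\le2Q$. If $f$ is the separating function, then almost surely
\[
-\ip{g,f(\x)}=\sum_{j\ne y}\pi_j\big(f_y(\x)-f_j(\x)\big)\ge1-\pi_y.
\]
Thus $Q\le-\ip{f,U}_\cs\le M\|U\|_\cs$, where $U=\E\,g\,\kappa(\x,\cdot)$. With $(\x',g')$ an independent copy of $(\x,g)$,
\[
\|U\|_\cs^2=\E\,\ip{g,g'}\,\kappa(\x,\x')\le\E\,\ip{g,g'}\ip{\phi_1(\x),\phi_1(\x')}+2\gamma=\big\|\E\,g\,\phi_1(\x)^\top\big\|_F^2+2\gamma.
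\]
The gradient of $\cl_\cd$ with respect to $P$ is $\sqrt r\,\E\,g\,\phi_t(\x)^\top$. So \eqref{eq:drift} gives
\[
\big\|\E\,g\,\phi_1(\x)^\top\big\|_F\le N_t+\frac{\E\|g\|}{4M}\le N_t+\frac Q{2M}.
\]
Together these yield $Q\le MN_t+Q/2+M\sqrt{2\gamma}$, and therefore $\cl_\cd^{0-1}(\w_t)\le4M(N_t+\sqrt{2\gamma})$. Square this inequality and apply \eqref{eq:descent}.
\end{proof}

\subsection{Initial conditions}\label{sec:init}

We first bound the effect of an error in the input covariance of a single neuron.

\begin{lemma}\label{lem:neuron}
Let $\sigma$ be an activation of $\cs$, let $\rho\in[-1,1]$, and let $z,z'$ be vectors of the same dimension. Put
\[
\xi=\max\Big\{\big|\|z\|^2-1\big|,\ \big|\|z'\|^2-1\big|,\ \big|\ip{z,z'}-\rho\big|\Big\}.
\]
If $\omega$ is a standard Gaussian vector and $Y=\sigma(\ip{\omega,z})\,\sigma(\ip{\omega,z'})$, then $|\E Y-\hat\sigma(\rho)|\le7C^2\xi$.
\end{lemma}

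\begin{proof}
Let $X,X'$ be standard Gaussians with correlation $s\in[0,1)$. By Fact~\ref{f:hermite},
\[
\sum_jb_j\frac{1-s^j}{1-s}=\frac{1-\hat\sigma(s)}{1-s}=\frac{\E(\sigma(X)-\sigma(X'))^2}{\E(X-X')^2}\le C^2.
\]
Letting $s\uparrow1$ gives $\sum_jjb_j\le C^2$. So $\hat\sigma$ is $C^2$-Lipschitz on $[-1,1]$.

Write $z=\|z\|\bar z$ and $z'=\|z'\|\bar z'$ with unit vectors $\bar z,\bar z'$, and put $\bar\rho=\ip{\bar z,\bar z'}$. For $a\ge0$, both $|a-1|$ and $|a-1|^2$ are at most $|a^2-1|$. Hence $\|z-\bar z\|\le\min(\xi,\sqrt\xi)$. It follows that $\sigma(\ip{\omega,z})$ is within $L^2$ distance $C\min(\xi,\sqrt\xi)$ of $\sigma(\ip{\omega,\bar z})$, which has $L^2$ norm $1$. The same holds for $z'$, so Cauchy--Schwarz gives
\[
|\E Y-\hat\sigma(\bar\rho)|\le2C\xi+C^2\xi\le5C^2\xi.
\]
Finally, $\|z\|\|z'\|$ lies between $\|z\|^2$ and $\|z'\|^2$, so $|\bar\rho-\ip{z,z'}|\le\big|1-\|z\|\|z'\|\big|\le\xi$. Thus $|\bar\rho-\rho|\le2\xi$ and $|\hat\sigma(\bar\rho)-\hat\sigma(\rho)|\le2C^2\xi$.
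\end{proof}

From now on, $L^p$ norms are taken over the initialization.

\begin{lemma}\label{lem:kernel}
If $p\ge2$ and $r\gtrsim p$, then for all $\x,\x'$,
\[
\big\|\ip{\phi_1(\x),\phi_1(\x')}-\kappa(\x,\x')\big\|_{L^p}\lesssim\Lambda^2\sqrt{p/r}.
\]
\end{lemma}

\begin{proof}
Let $\Delta_i$ be the supremum of $\|\ip{\phi^v(\x),\phi^v(\x')}-\kappa_v(\x,\x')\|_{L^p}$ over all $\x,\x'$ and all nodes $v$ of depth at most $i$. Then $\Delta_0=0$. Fix $\x,\x'$ and a non-input node $v$ of depth at most $i$. Put $z=\Sigma^v\psi^v(\x)$ and $z'=\Sigma^v\psi^v(\x')$, so that
\[
\ip{z,z'}=\beta+\frac{1-\beta}{\deg(v)}\sum_{u\in\In(v)}\ip{\phi^u(\x),\phi^u(\x')}.
\]
Let $\rho$ be the same expression with $\kappa_u(\x,\x')$ in place of the inner products, so that $\kappa_v(\x,\x')=\hat\sigma_v(\rho)$. Define $\xi$ and $Y$ as in Lemma~\ref{lem:neuron}. By the triangle inequality, each of the three quantities defining $\xi$ has $L^p$ norm at most $\Delta_{i-1}$. Hence $\|\xi\|_{L^p}\le3^{1/p}\Delta_{i-1}\le2\Delta_{i-1}$.

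Condition on $(z,z')$, which is independent of $G^v$. By \eqref{eq:forward} and \eqref{eq:init}, $\ip{\phi^v(\x),\phi^v(\x')}$ is then an average of $r$ independent copies of $Y$. Since $|\sigma_v(x)|\le C(1+|x|)$, Cauchy--Schwarz bounds the conditional $L^j$ norm of $Y$ by
\[
C^2\big(1+\sqrt{2j}\,\|z\|\big)\big(1+\sqrt{2j}\,\|z'\|\big)\le8C^2(1+\xi)j.
\]
By Fact~\ref{f:bern}, the average is within conditional $L^p$ distance $C^2(1+\xi)\alpha$ of its conditional mean, where $\alpha=c_0\sqrt{p/r}$ for a universal $c_0$. We have $\alpha\le1$ because $r\gtrsim p$. By Lemma~\ref{lem:neuron}, the conditional mean is within $7C^2\xi$ of $\kappa_v(\x,\x')$. Removing the conditioning gives
\[
\Delta_i\le C^2(1+2\Delta_{i-1})\alpha+14C^2\Delta_{i-1}\le16C^2\Delta_{i-1}+C^2\alpha.
\]
Since $16C^2\ge4$, it follows that $\Delta_D\le(16C^2)^D\alpha\le\Lambda^2\alpha$.
\end{proof}

\begin{lemma}\label{lem:good}
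Let $r\gtrsim\log(2|\cs|/\delta)+d$, and if $P_1$ is random let also $r\ge k$. With probability at least $1-\delta$, the initialization is regular and $\gamma\lesssim\Lambda^2\sqrt{\log(2/\delta)/r}$.
\end{lemma}

\begin{proof}
Take $p=2+\log(1/\delta)$. Averaging Lemma~\ref{lem:kernel} over $\x,\x'$ gives $\|\gamma\|_{L^p}\lesssim\Lambda^2\sqrt{p/r}$. By Markov's inequality, $\gamma\le e\|\gamma\|_{L^p}$ except with probability $e^{-p}\le\delta/2$.

Split $G^v$ into its last column and the remaining block, which has at most $r\deg(v)$ columns. Fact~\ref{f:matrix} with $t=\sqrt r/2$ bounds their norms by $\frac52\sqrt r$ and $\frac52\sqrt{r\deg(v)}$. Then \eqref{eq:init} gives $\|V^v\|^2\le(5/2)^2(\beta+(1-\beta))=(5/2)^2$. The same fact gives $\|P_1\|\le5/2$. The total failure probability of these norm bounds is at most $(4|\cs|+2)e^{-r/8}\le\delta/2$.
\end{proof}

\paragraph{Derivation of the main theorems.}

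\begin{proof}[Proof of Theorem~\ref{thm:zero}]
If $\epsilon\ge M$, then $t=1$ works, because $h_1=0$ and $\|f(\x)\|\le M$. So let $\epsilon<M$. It suffices to find a good iterate among the first $\lceil2M^2/(\eta'\epsilon)\rceil$, so we may take $T$ to be this number. Then
\[
2M^2/\epsilon\le\tau\le3M^2/\epsilon.
\]
The assumption on $r$ gives $r\ge2\tau^2\Lambda^2$ and $r\ge4\tau^3\Lambda^4/\epsilon$. By Lemma~\ref{lem:good}, with probability at least $1-\delta$ the initialization is regular and $\gamma\le\epsilon^2/(6M^2)$. In that case each of the four terms on the right of \eqref{eq:zero} is at most $\epsilon/4$. Choose $t$ to minimize $\E\,\cl_\cd(\w_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The assumptions give $\tau\ge1$ and $\sqrt r\ge24M\tau\Lambda^2$. Given $\theta_1$ and $\x$, the initial outputs are centered Gaussians of variance at most $\|\phi_1(\x)\|^2$. By Jensen's inequality and Lemma~\ref{lem:kernel} with $p=2$,
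\[
\E\,\cl_\cd(\w_1)=\E\log\sum_{j=1}^ke^{h_{\w_1}(\x)_j}\le\log k+\tfrac12\,\E\|\phi_1(\x)\|^2\lesssim\log k.
\]
Let $\mathcal G$ be the event of Lemma~\ref{lem:good} with $\delta=1/4$. On $\mathcal G$ we have $\gamma\lesssim\Lambda^2/\sqrt r\le1/\tau$. Averaging Lemma~\ref{lem:random} over the initializations in $\mathcal G$ gives
\[
\E\Big[\mathbf 1_{\mathcal G}\min_{t\in[T]}\cl_\cd^{0-1}(\w_t)^2\Big]\lesssim\frac{M^2\log k}\tau+M^2\eta'\Lambda^4.
\]
The assumptions on $T$ and $\eta'$ make the left side at most $\epsilon^2/4$. By Markov's inequality, the probability that $\mathcal G$ holds and every iterate has error above $\epsilon$ is at most $1/4$. Since $\Pr(\mathcal G)\ge3/4$, the theorem follows.
\end{proof}

\end{document}
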